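# Distilled Conservative Policy Iteration Can Oscillate Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Conservative Policy Iteration (DCPI) stabilizes value iteration by mixing successive greedy policies. The mixture is not stored, but distilled into an actor on replayed states. We ask whether this step is harmless when the actor shares the features of a perfect critic, and show that it is not. We construct linear MDPs on which DCPI, with exact evaluation and exact optimization, keeps a nearly maximal sup-norm loss at every iteration. One example defeats every schedule of mixture rates below any prescribed bound smaller than one. In another, DCPI uses its own replay buffer, whose distribution stays within a factor $1+\delta$ of the on-policy one, for arbitrarily small $\delta$. In contrast, we prove convergence on every linear MDP for rates close to one, and for decaying rates with exactly on-policy data. We also give a bilinear actor for which distillation leaves the critic's iterates unchanged.

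## 1 Introduction

Conservative Policy Iteration (CPI) (Kakade and Langford 2002) moves the current policy only a fraction $\alpha$ of the way towards the greedy one. Its iterates are mixtures of all past greedy policies, which are expensive to store. Vieillard, Pietquin, and Geist (2020) made it practical by training an actor to imitate each new mixture, with a Kullback–Leibler (KL) loss on states from a replay buffer. Their algorithm, DCPI, reduces to DQN when $\alpha=1$ and the imitation is exact. Smaller rates are meant to trade speed for stability.

Their analysis treats the imitation error as an external perturbation. Yet conservatism itself creates this error. A softmax actor with the critic's features can approach greedy behavior arbitrarily well, but in general it cannot represent a mixture of two greedy policies. So, *can making DQN conservative destroy its convergence?*

We study this question in linear MDPs, where the critic makes no error and the actor's loss is convex. The answer is yes, even when the replay distribution is almost on-policy and covers every policy with a concentrability coefficient arbitrarily close to one. Consequently, no bound on the asymptotic loss of DCPI can vanish with the critic error, the optimization error and the error in representing greedy policies.

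Sec. 2 fixes notations and Sec. 3 describes what distillation preserves. Sec. 4 presents the counterexamples, and Sec. 5 gives three ways to recover convergence. The longer proofs are in the Appendix.

## 2 Background and notations

We consider a finite MDP $\{\mathcal S,\mathcal A,P,r,\gamma\}$. Action sets may depend on the state. Rows of $P$ may sum to less than one, in which case the missing mass ends the episode.

For $f\in\mathbb R^{\mathcal S\times\mathcal A}$, we write $\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a)$. State weights are row vectors, so $\rho\langle\pi,f\rangle$ is a scalar. The evaluation operator is $T_\pi q=r+\gamma P\langle\pi,q\rangle$, and $T_*,v_\pi,q_\pi,v_*,q_*$ have their usual meanings. The greedy policy $\mathcal Gq$ breaks ties by lowest index. The *loss* of $\pi$ is $\|v_*-v_\pi\|_\infty$. For an initial distribution $\mu$, its occupancy is $d_\pi=(1-\gamma)\mu(I-\gamma P_\pi)^{-1}$.

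Let $\phi(s,a)\in\mathbb R^d$ be features, whose coordinates span a space $\mathcal F$. The MDP is *linear* (Jin et al. 2020) if $\mathcal F$ contains $r$ and each $P(s'|\cdot,\cdot)$. Then $T_\pi q\in\mathcal F$ for all $\pi$ and $q$, so least-squares evaluation under any full-support distribution is exact. The actor uses the same features:
$$\Pi=\{\pi:\ \pi(a|s)\propto e^{f(s,a)},\ f\in\mathcal F\}.$$
We write $\mathcal F^+$ for the sum of $\mathcal F$ and the functions of the state alone.

## 3 Distilling CPI

### 3.1 Ideal DCPI

Take $\pi_0\in\Pi$, $q_0\in\mathcal F$, rates $\alpha_k\in[0,1)$, positive weights $\rho_k$, and $m\in\{1,2,\dots,\infty\}$. With exact expectations and optimization, DCPI is
$$\begin{cases}\pi_{k+1}=\operatorname{argmin}_{\pi\in\Pi}\sum_s\rho_{k+1}(s)\operatorname{KL}\big((1-\alpha_{k+1})\pi_k+\alpha_{k+1}\mathcal Gq_k\,\|\,\pi\big)(s)\\ q_{k+1}=T_{\pi_{k+1}}^mq_k.\end{cases}\tag{1}$$
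The practical algorithm has $m=1$. Multiplying the weights by a constant changes nothing. We set $\rho_0=\rho_1$.

### 3.2 What distillation preserves

The target in (1) has full support, so the objective is convex and coercive in the logits, modulo functions of the state. The minimizing policy therefore exists and is unique. It is characterized by the usual moment equations (Wainwright and Jordan 2008):
$$\rho_{k+1}\langle\pi_{k+1}-\pi_k,f\rangle=\alpha_{k+1}\,\rho_{k+1}\langle\mathcal Gq_k-\pi_k,f\rangle,\qquad f\in\mathcal F^+.\tag{2}$$
Define the *true mixture* of the greedy policies produced by the run:
$$\bar\pi_0=\pi_0,\qquad\bar\pi_{k+1}=(1-\alpha_{k+1})\bar\pi_k+\alpha_{k+1}\mathcal Gq_k.$$

**Lemma 1.** *If $\|\rho_{k+1}-\rho_k\|_1\le c\,\alpha_{k+1}$ for all $k$, then $|\rho_k\langle\pi_k-\bar\pi_k,f\rangle|\le2c\|f\|_\infty$ for all $k$ and all $f\in\mathcal F$.*

*Proof.* Let $M_k=\rho_k\langle\pi_k-\bar\pi_k,f\rangle$, so $M_0=0$. By (2),
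$$M_{k+1}=(1-\alpha_{k+1})\big(M_k+(\rho_{k+1}-\rho_k)\langle\pi_k-\bar\pi_k,f\rangle\big).$$
Hence $|M_{k+1}|\le(1-\alpha_{k+1})|M_k|+2c\alpha_{k+1}\|f\|_\infty$, and we conclude by induction. ∎

With fixed weights, distilling at every step is thus equivalent to distilling the true mixture once.

**No bad limit.** Suppose that $\rho_k=\rho$, $\sum_k\alpha_k=\infty$ and $\pi_k\to\pi$. Then $q_k\to q_\pi$, so $\mathcal Gq_k$ is eventually greedy for $q_\pi$. From then on, (2) multiplies $\rho\langle\mathcal Gq_\pi-\pi_k,q_\pi\rangle$ by $1-\alpha_{k+1}$ at each step. This quantity tends to zero, so $\pi$ is optimal. A counterexample in this setting has to oscillate.

## 4 Destabilizing DCPI

We say that a run *$\delta$-fails* if, for every $k\ge0$,
$$\|v_*-v_{\pi_k}\|_\infty\ge1-\delta\qquad\text{and}\qquad\|v_*-v_{\mathcal Gq_k}\|_\infty\ge2\gamma/3.\tag{3}$$
In our examples no policy has a loss above $1$. The second inequality shows that returning the critic's greedy policy does not help. Both theorems start from the exact critic $q_0=q_{\pi_0}$ and hold for every $m$.

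**Fixed weights.** The first example rules out any cure based on scheduling or adapting the rate below a given cap.

**Theorem 1.** *Let $\gamma,\bar\alpha,\delta\in(0,1)$. There is a linear MDP with 26 states, 19 features and episodes of at most two steps, with a positive distribution $\rho$ and an actor $\pi_0\in\Pi$, such that scheme (1) with $\rho_k=\rho$ $\delta$-fails for every sequence of rates in $[0,\bar\alpha]$.*

This includes the CPI, SPI and Adamax rates of Vieillard, Pietquin, and Geist, capped at $\bar\alpha$.

**Replayed weights.** The distribution in Theorem 1 is chosen adversarially. The next example lets DCPI collect its own data. A buffer holding the last $W$ iterations corresponds to
$$\rho_{k+1}=\frac1W\sum_{j=k-W+1}^kd_{\pi_j},\qquad\text{with }\pi_j=\pi_0\text{ for }j<0.\tag{4}$$

**Theorem 2.** *Let $\delta\in(0,1)$. There is a linear MDP with $\gamma\ge1-\delta$, a positive initial distribution $\mu$, an actor $\pi_0\in\Pi$, and constants $\bar\alpha,W_0>0$ with the following property. For every $W$ and all rates with $W_0/W\le\alpha_k\le\bar\alpha$, scheme (1) with the weights (4) $\delta$-fails. Moreover, at every iteration,*
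$$d_\pi\le(1+\delta)\rho_k\ \text{ for every policy }\pi,\qquad\rho_k\le(1+\delta)d_{\pi_k}.\tag{5}$$
*With $\rho_k$ equal to the occupancy of an optimal policy, the scheme also $\delta$-fails, for all rates in $[0,\bar\alpha]$.*

So, on a single MDP, every small constant rate fails once the buffer is long enough. In both theorems, $\pi_0$ can be made the uniform policy (Appendix A.5).

**The mechanism.** Some states, the *gates*, always have the same correct greedy action. The actor would learn it if its weight $\omega$ on the reward feature grew. In front of each gate is a *corridor* made of pairs of states, where the agent can stop at two different costs. The true mixture randomizes in both states of a pair, and matching its moments keeps $\omega$ bounded.

The gates are then controlled by other shared weights, which encode a rotating *clock*. The clock makes the gates fail in turn. Each failure reverses the greedy actions in one corridor, so the mixture there stays random. A long corridor repeats this effect many times per gate, which is why Theorem 2 needs almost no distribution mismatch.

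## 5 Restoring convergence

In this section $m=1$ and the linear MDP is arbitrary.

**Changing the rate or the data.** Both of the following remedies apply to the MDP of Theorem 2.

**Theorem 3.** *Consider scheme (1) from any initialization.*

*(a) Suppose that each $\rho_k$ has mass at most $1$ and entries at least $\rho_{\min}>0$. If $1-\alpha_k\le(1-\gamma)\rho_{\min}/8$ for all $k$, then $\|v_*-v_{\pi_k}\|_\infty=\mathcal O\big((\frac{1+\gamma}2)^k\big)$.*

*(b) Suppose that $\mu>0$, $\rho_{k+1}=d_{\pi_k}$ and $\sum_k\alpha_k=\infty$. Then*
$$\limsup_k\|v_*-v_{\pi_k}\|_\infty\le C\limsup_k\alpha_k,$$
*where $C$ depends only on the MDP, $\mathcal F$ and $\mu$.*

Part (a) covers the buffer (4), with $\rho_{\min}=(1-\gamma)\min_s\mu(s)$. On the same problem and with the same buffer, aggressive rates converge and conservative rates fail. Part (b) shows that this failure is due to the staleness of the buffer, although (5) bounds it by a factor $1+\delta$.

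**Changing the actor.** In the Atari experiments of Vieillard, Pietquin, and Geist, the agent acts from its critic and the actor serves to build regression targets. Such an actor may look at the whole transition $(s,a,s')$. Consider
$$\pi_M(a'|s,a,s')\propto\exp\big(\phi(s,a)^\top M\phi(s',a')\big),\qquad M\in\mathbb R^{d\times d}.$$
Draw $(s,a)$ from a fixed full-support distribution and $s'\sim P(\cdot|s,a)$. Terms involving $s'$ are zero if the episode ends. Starting from $M=0$ and $q_0\in\mathcal F$, let $\pi_{k+1}$ and then $q_{k+1}\in\mathcal F$ minimize
$$\mathbb E\operatorname{KL}\big((1-\alpha_{k+1})\pi_k(\cdot|s,a,s')+\alpha_{k+1}\mathcal Gq_k(\cdot|s')\,\|\,\pi_M(\cdot|s,a,s')\big),$$
$$\mathbb E\Big(r(s,a)+\gamma\sum_{a'}\pi_{k+1}(a'|s,a,s')q_k(s',a')-q(s,a)\Big)^2.$$

**Theorem 4.** *This scheme satisfies $q_{k+1}=T_{\bar\pi_{k+1}}q_k$, where $\bar\pi_k$ is the true mixture started from the uniform policy. If $\sum_k\alpha_k=\infty$, then $q_k\to q_*$ and $\mathcal Gq_k$ is eventually optimal.*

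With $d^2$ actor parameters, the critic thus behaves as if all past greedy policies had been stored.

## 6 Related work and discussion

Without distillation, conservative updates converge (Vieillard, Pietquin, and Geist 2020; Bhandari and Russo 2021). Russo (2020) showed the importance of combining on-policy weights with soft updates under state aggregation. Sherman, Koren, and Mansour (2025) analyze an on-policy variant of CPI that refits the mixture with a single actor. These last two guarantees concern convex policy classes, which contain the mixtures. Theorem 3(b) treats the nonconvex class $\Pi$, at the price of an instance-dependent constant. Its first-order argument is that of compatible function approximation (Sutton et al. 2000).

The closest negative result we know is by Li, Zhang, and Jiang (2026). They show that a broad family of offline actor updates can fail despite exact critics and good coverage. As they point out, their example needs an actor that is incompatible with the critic. Our result concerns one algorithm, but holds with full compatibility, self-generated data and a mismatch arbitrarily close to one. It cannot extend to all updates: the multiplicative rule $\pi_{k+1}\propto\pi_ke^{q_{\pi_k}}$ stays in $\Pi$ and converges (Agarwal et al. 2021).

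Chan et al. (2022) show that one reduction of a forward KL loss can worsen a policy. Czarnecki et al. (2019) show that distillation along the student's trajectories need not follow a gradient field. The classic off-policy counterexamples rely on an unstable critic (Baird 1995) or on aliased states (Imani, Graves, and White 2018), whereas our critic is exact and our actor can approach the optimum.

We borrow three ideas. The clock is a best-response cycle in the style of Shapley (1964) and Gaunersdorfer and Hofbauer (1995). The sign-pattern bound in Appendix B is a version of the bound on scaled projections of Stewart (1989). The matrix matched by the bilinear actor is the policy-dependent statistic of least-squares policy iteration (Lagoudakis and Parr 2003).

Our examples are worst cases, with very unevenly scaled features and state weights. The state where the loss is large changes over time. The $\mu$-averaged loss in Theorem 2 is bounded away from zero, but is small. We make no claim about how often such oscillations occur with neural networks.

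## 7 Conclusion

Mixing greedy policies, distilling the mixture and replaying states can together prevent convergence on problems that fitted value iteration solves. Nearly greedy updates, exactly on-policy weights with decaying rates, or a bilinear actor each restore it. A natural next question is whether nearly on-policy weights always guarantee a small average loss, even though they give no such guarantee in sup norm.

## Appendix A: The counterexamples

Both theorems use the same construction. We exhibit a set of policies that the true mixture never leaves, and recover the actor from the mixture through Lemma 1. We may assume that $\delta\le1/10$ is rational.

### A.1 The MDP

Take integers $N\ge6$ and $H\ge1$, and numbers $b\in(0,1]$ and $R,\nu>0$. Put $\lambda=1+b/2$ and $\Gamma=\sum_{h=1}^H\gamma^h$. We require
$$\lambda^{N-2}\ge4,\qquad R\ge1+\frac{5b}4+\frac{5N\bar\alpha}{1-\bar\alpha},\qquad\nu\le\frac{\Gamma}{84R^3}.\tag{6}$$
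These parameters are chosen in A.5. The others are defined from them, in this order:
$$\kappa=\frac{R^{-N}}N,\qquad\eta=\frac{b\kappa}4,\qquad\Omega=6\gamma^{-H}\log(8NR^3),\qquad\beta=\min\Big(\frac\eta{80\Omega},\frac\nu{4N}\Big),$$
$$K=\Big\lceil\frac{2(\Omega+\log(N/\delta))}{\log\lambda}\Big\rceil,\qquad\varepsilon=\frac{\kappa\eta}{2000(N+K\nu)},$$
$$\theta=\varepsilon\min\Big(\frac\nu{2(1+NH)},\frac1{8NR^3},\frac b2\Big),\qquad\zeta=\frac{\varepsilon\delta}{3H}.$$

Indices $a,i,j$ range over $\mathbb Z_N$, and $|i-a|$ is the cyclic distance. Let $\sigma\in\{1,2\}$ and $1\le h\le H$. Define the matrix $A$ by $(Ax)_a=(1+b)x_{a-1}+bx_a$. The table gives the MDP and reference weights $w$. The episode ends whenever no next state is drawn.

| State | Action | Reward | Next state | $w$ |
|---|---|---|---|---|
| clock $c_\sigma$ | $a\in\mathbb Z_N$ | $0$ | $z_a$ with probability $\sigma\zeta$ | $1$ |
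| reader $z_a$ | $i\in\mathbb Z_N$ | $\beta A_{ai}$ | none | $\varepsilon$ |
| gate $g_i$ | good | $0$ | none | $\nu\varepsilon$ |
| | bad | $-1$ | none | |
| corridor $e_{ih\sigma}$ | stop | $-\sigma\gamma^h/3$ | none | $\varepsilon$ |
| | go | $0$ | $g_i$ if $h=1$, else uniform on $e_{i,h-1,1},e_{i,h-1,2}$ | |

Values lie in $[0,2\beta]$ at clocks and readers, and in $[-1,0]$ elsewhere, so every loss is at most $1$. We call $\rho$ *admissible* if $w/2\le\rho\le w$.

Let $\mathbf 1_{s,a}$ denote the indicator of a state-action pair. The features are $r$ and
$$p_a=\mathbf 1_{c_1,a}+2\cdot\mathbf 1_{c_2,a},\qquad t_{ih}=\mathbf 1_{e_{ih1},\mathrm{go}}+\mathbf 1_{e_{ih2},\mathrm{go}},$$
$$\psi_a=\mathbf 1_{c_1,a}+2\sum_j\mathbf 1_{z_j,a}+2K\big(\mathbf 1_{g_{a+1},\mathrm{bad}}-\mathbf 1_{g_{a-2},\mathrm{bad}}\big).$$
All are bounded by $2K$ in absolute value. Each $P(s'|\cdot,\cdot)$ is a multiple of some $p_a$ or $t_{ih}$, so the MDP is linear.

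For $\pi\in\Pi$, let $\omega$ be the coefficient of $r$ in its logits, and set $y_a=2\log\pi(a|c_1)-\log\pi(a|c_2)$. The coefficient of $p_a$ cancels in $y_a$. Up to a constant independent of $a$, $y_a$ is therefore twice the coefficient of $\psi_a$. With $\operatorname{logit}u=\log\frac u{1-u}$, this gives
$$\pi(i|z_a)\propto\exp(y_i+\omega\beta A_{ai}),\tag{7}$$
$$\operatorname{logit}\pi(\mathrm{bad}|g_i)=K(y_{i-1}-y_{i+2})-\omega,\tag{8}$$
$$\operatorname{logit}\pi(\mathrm{stop}|e_{ih1})-\operatorname{logit}\pi(\mathrm{stop}|e_{ih2})=\omega\gamma^h/3.\tag{9}$$

### A.2 The clock

Let $I_j$ be the set of distributions $x$ on $\mathbb Z_N$ such that $x_{i+1}\ge\lambda x_i$ for all $i\notin\{j-1,j\}$. Let
$$X=\Big\{x\in\bigcup_jI_j:\ x_{i+1}\le Rx_i\text{ for all }i\Big\}.$$
Every coordinate of $x\in X$ is at least $\kappa$. Write $\ell_i(x)=\log(x_{i-1}/x_{i+2})$. We call $a$ an *$\eta$-response* to $x$ if $(Ax)_a\ge\max_i(Ax)_i-\eta$.

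**Lemma 2.** *Let $a$ be an $\eta$-response to $x\in X$. Then $(1-\alpha)x+\alpha\mathbf 1_a\in X$ for all $\alpha\in[0,\bar\alpha]$. Moreover, $\ell_a(x)\ge3\log\lambda$, and $\ell_i(x)\le-3\log\lambda$ whenever $|i-a|>2$.*

*Proof.* Let $x\in I_j$. If $a\notin\{j-1,j,j+1\}$, then $(Ax)_{a+1}\ge\lambda(Ax)_a\ge(Ax)_a+b\kappa/2$, which is impossible for an $\eta$-response.

If $a=j+1$, the inequality $(Ax)_{j+1}\ge(Ax)_j-\eta$ reads
$$x_j\ge(1+b)x_{j-1}-bx_{j+1}-\eta.$$
We have $x_{j+1}\le\lambda^{2-N}x_{j-1}\le x_{j-1}/4$ and $\eta\le bx_{j-1}/4$. So $x_j\ge\lambda x_{j-1}$, and $x\in I_{j+1}$.

In all cases, $x\in I_a\cup I_{a+1}$. Thus $x_{i+1}\ge\lambda x_i$ for $i\notin\{a-1,a,a+1\}$. This gives $\ell_a(x)\ge(N-3)\log\lambda$, and the bound on $\ell_i$ for $|i-a|>2$.

Moving towards $\mathbf 1_a$ changes only two ratios of consecutive coordinates. It lowers $x_{a+1}/x_a$, which neither $I_a$ nor $I_{a+1}$ constrains. It raises $x_a/x_{a-1}$, which must stay at most $R$.

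From $(Ax)_{a+1}\le(Ax)_a+\eta$ we get $x_a\le(1+5b/4)x_{a-1}$. The entries of $Ax$ have mean $(1+2b)/N$, so $1/N\le(Ax)_a\le5x_{a-1}$. The new ratio is therefore
$$\frac{x_a}{x_{a-1}}+\frac\alpha{(1-\alpha)x_{a-1}}\le1+\frac{5b}4+\frac{5N\bar\alpha}{1-\bar\alpha}\le R.\qquad∎$$

### A.3 The distilled policy

Let $\mathcal C$ be the set of policies $\bar\pi$ such that $\bar\pi(\cdot|c_1)=\bar\pi(\cdot|c_2)=x$ for some $x\in X$, and
$$x_i\le\bar\pi(\mathrm{stop}|e_{ih\sigma})\le\sum_{|a-i|\le2}x_a\quad\text{for all }i,h,\sigma,\qquad\sum_i\bar\pi(\mathrm{bad}|g_i)\le6.\tag{10}$$

**Lemma 3.** *Let $\bar\pi\in\mathcal C$, $\pi\in\Pi$, and let $\rho$ be admissible. Suppose that $|\rho\langle\pi-\bar\pi,f\rangle|\le\theta$ for each feature $f$. Then:*

1. *$\pi(\mathrm{bad}|g_i)\ge1-\delta$ if $\ell_i(x)\ge\log\lambda$, and $\pi(\mathrm{bad}|g_i)\le\delta$ if $\ell_i(x)\le-\log\lambda$.*
2. *Every maximizer of $a\mapsto v_\pi(z_a)$ is an $\eta$-response to $x$.*
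3. *$\pi(\mathrm{stop}|e_{ih\sigma})\le20\|x\|_\infty+b$ for all $i,h,\sigma$.*

*Proof.* **The actor copies the clock.** The moment condition for $\psi_a$ gives
$$\rho(c_1)\,|\pi(a|c_1)-x_a|\le\theta+2N\varepsilon+4K\nu\varepsilon.$$
The condition for $p_a$ bounds $2\rho(c_2)|\pi(a|c_2)-x_a|$ by the same quantity plus $\theta$. Since $\rho(c_\sigma)\ge1/2$ and $\theta\le\varepsilon$,
$$|\pi(a|c_\sigma)-x_a|\le8(N+K\nu)\varepsilon\le\eta x_a/250.$$
Using $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, we obtain
$$|y_a-\log x_a|\le\eta/40\le\tfrac14\log\lambda.\tag{11}$$

**The corridors bound $\omega$.** Define
$$\Delta_{ih\sigma}=\rho(e_{ih\sigma})\,(\pi-\bar\pi)(\mathrm{stop}|e_{ih\sigma}),\qquad S_\sigma=\sum_{i,h}\gamma^h\Delta_{ih\sigma},$$
$$G=\sum_i\rho(g_i)\,(\pi-\bar\pi)(\mathrm{bad}|g_i).$$
The condition for $t_{ih}$ gives $|\Delta_{ih1}+\Delta_{ih2}|\le\theta$, so $|S_1+S_2|\le NH\theta$. The readers contribute at most $2N\beta\varepsilon\le\nu\varepsilon/2$ to the moment of $r$. Hence $|(S_1+2S_2)/3+G|\le\theta+\nu\varepsilon/2$. By the choice of $\theta$,
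$$S_2\ge-3G-3\nu\varepsilon,\qquad S_1\ge3G-3\nu\varepsilon.$$

If $\omega\ge0$, set $\sigma=2$. By Lemma 2, all but five gates have $\ell_i(x)\le-3\log\lambda$. By (8) and (11), these gates have $\pi(\mathrm{bad}|g_i)\le1/N$. So $G\le6\nu\varepsilon$.

If $\omega<0$, set $\sigma=1$. Then (10) gives $G\ge-6\nu\varepsilon$. In both cases, by (6),
$$S_\sigma\ge-21\nu\varepsilon\ge-\frac{\varepsilon\Gamma}{4R^3}.\tag{12}$$

We now bound $S_\sigma$ from above. Let $\sigma'=3-\sigma$ and $\tau=\exp(-|\omega|\gamma^H/6)$. By (9), each pair $(i,h)$ satisfies
$$\pi(\mathrm{stop}|e_{ih\sigma})\le\tau\qquad\text{or}\qquad\pi(\mathrm{go}|e_{ih\sigma'})\le\tau.$$
By (10), $\bar\pi$ stops in these two states with probability at least $x_i\ge R^{-3}x_{i+3}$, and goes with probability at least $x_{i+3}$. In the first case we bound $\Delta_{ih\sigma}$ directly. In the second we use $\Delta_{ih\sigma}\le\theta-\Delta_{ih\sigma'}$. Either way,
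$$\Delta_{ih\sigma}\le\theta+\varepsilon\tau-\frac{\varepsilon x_{i+3}}{2R^3}.$$
Summing gives $S_\sigma\le\Gamma\big(N\theta+N\varepsilon\tau-\varepsilon/(2R^3)\big)$. With (12) and $N\theta\le\varepsilon/(8R^3)$, this forces $\tau\ge1/(8NR^3)$. That is, $|\omega|\le\Omega$.

**The three claims.** If $|\ell_i(x)|\ge\log\lambda$, then by (11) the logit (8) has the sign of $\ell_i(x)$ and magnitude at least $\frac K2\log\lambda-\Omega\ge\log(1/\delta)$. This proves claim 1.

The exponents in (7) are within $\eta/40+2\beta\Omega\le\eta/20$ of $\log x_i$. So $\pi(i|z_a)/x_i\in[e^{-\eta/10},e^{\eta/10}]$. Since $(Ax)_a\le2$, we get $|v_\pi(z_a)/\beta-(Ax)_a|\le\eta/2$. This proves claim 2.

Finally, the condition for $t_{ih}$ and (10) give $\frac\varepsilon2\pi(\mathrm{stop}|e_{ih\sigma})\le10\varepsilon\|x\|_\infty+\theta$ for both values of $\sigma$. This proves claim 3. ∎

### A.4 The invariant

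Let $x^0_i\propto\lambda^i$ for $0\le i<N$, so $x^0\in X$. Define $\pi_0\in\Pi$ by
$$\omega=0,\qquad\pi_0(\cdot|c_1)=\pi_0(\cdot|c_2)=x^0,\qquad\pi_0(\mathrm{stop}|e_{ih\sigma})=x^0_i.$$
These values are reached by choosing the coefficients of $p_a$, $\psi_a$ and $t_{ih}$. By (8) and Lemma 2, all but five gates have $\pi_0(\mathrm{bad}|g_i)\le1/N$. Hence $\pi_0\in\mathcal C$.

When $H>1$, we also require
$$R=1+2b,\qquad61Hb\le\delta,\qquad\frac{\bar\alpha}{1-\bar\alpha}\le\frac{\kappa\log\lambda}H.\tag{13}$$

**Lemma 4.** *Run (1) from $\pi_0$ and $q_0=q_{\pi_0}$, with rates at most $\bar\alpha$ and $\|\rho_{n+1}-\rho_n\|_1\le\theta\alpha_{n+1}/(4K)$ for all $n$. If $\rho_0,\dots,\rho_k$ are admissible, then $\bar\pi_{k+1}\in\mathcal C$ and (3) holds at iteration $k$. If $H>1$, then $\pi_k$ also stops with probability at most $\delta/H$ in every corridor state.*

*Proof.* By induction, $\bar\pi_n\in\mathcal C$ for all $n\le k$. Let $x^n$ be its clock distribution. By Lemma 1, Lemma 3 applies to each triple $(\bar\pi_n,\pi_n,\rho_n)$ with $n\le k$.

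**Clocks.** We have $q_k(c_\sigma,a)=\gamma\sigma\zeta\,v_{\pi_k}(z_a)$. So $\mathcal Gq_k$ selects the same action $a$ in both clocks, and $a$ is an $\eta$-response to $x^k$. Lemma 2 gives $x^{k+1}\in X$.

**Gates.** We claim that, for $\max(0,k-H+1)\le n\le k$,
$$\pi_n(\mathrm{bad}|g_a)\ge1-\delta,\qquad\pi_n(\mathrm{bad}|g_i)\le\delta\quad\text{if }|i-a|>2.\tag{14}$$
For $n=k$ this follows from Lemmas 2 and 3. If $H>1$, one iteration changes each $\ell_i$ by at most $\bar\alpha/((1-\bar\alpha)\kappa)$. By (13), $|\ell_i(x^n)-\ell_i(x^k)|\le\log\lambda$, so the same lemmas apply.

**Corridors.** If $H>1$, every $x\in X$ satisfies
$$1\ge x_i\sum_{n=0}^{N-1}R^{-n}\ge\frac{x_i}{3b},$$
since $R=1+2b$ and $R^N\ge4$. By Lemma 3, the policies $\pi_0,\dots,\pi_k$ then stop with probability at most $61b\le\delta/H$.

The function $q_k$ is the action-value of playing $\pi_k$ for $m$ steps, then $\pi_{k-1}$ for $m$ steps, and so on, ending with $\pi_0$ forever. After choosing go in $e_{ih\sigma}$, this policy reaches $g_i$ with probability at least $1-\delta$ (surely if $H=1$). It acts there with some $\pi_n$ covered by (14). The discounted return always lies in $[-\gamma^h,0]$. Therefore
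$$\big|-\gamma^{-h}q_k(e_{ih\sigma},\mathrm{go})-\pi_n(\mathrm{bad}|g_i)\big|\le\delta.$$
On the same scale, stopping costs $1/3$ or $2/3$. As $2\delta<1/3$, the policy $\mathcal Gq_k$ stops throughout corridor $a$, and goes throughout each corridor $i$ with $|i-a|>2$. In other words,
$$\mathbf 1\{i=a\}\le\mathcal Gq_k(\mathrm{stop}|e_{ih\sigma})\le\mathbf 1\{|i-a|\le2\}.$$
Mixing these inequalities with those in (10) preserves the corridor constraints. The gate constraint is preserved because $\mathcal Gq_k$ chooses good. So $\bar\pi_{k+1}\in\mathcal C$.

**Losses.** We have $v_*=0$ at gates and in corridors. Also, $v_{\pi_k}(g_a)\le-(1-\delta)$ and $v_{\mathcal Gq_k}(e_{a,1,2})=-2\gamma/3$. This proves (3). ∎

### A.5 Choosing the parameters

*Proof of Theorem 1.* Take
$$N=6,\qquad H=1,\qquad b=1,\qquad R=3+\frac{30\bar\alpha}{1-\bar\alpha},\qquad\nu=\frac\gamma{84R^3}.$$
Then (6) holds. There are $2+6+6+12=26$ states and $1+6+6+6=19$ features. Apply Lemma 4 with $\rho_k=w$, and normalize the weights. ∎

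*Proof of Theorem 2.* Take $H=400$, $\gamma=(1-\delta)^{1/H}$, $b=\delta/(61H)$, $R=1+2b$ and $\nu=2$. Choose $N\ge6$ with $\lambda^{N-2}\ge4$. We have $\Gamma\ge360$ and $R^3\le2$, so (6) and (13) hold for a small enough $\bar\alpha>0$.

Let $\tilde w=w$ at the clocks, the readers and the entrances $e_{iH\sigma}$, and $\tilde w=\zeta w$ elsewhere. Take $\mu\propto\tilde w$. Up to a factor independent of $\pi$, the occupancy $d_\pi$ equals
$$\hat d_\pi=\tilde w(I-\gamma P_\pi)^{-1}/(1+\delta),$$
so we may use $\hat d_\pi$ in (4).

Before the division by $1+\delta$, each reader has mass at most $\varepsilon+3\zeta$, and each corridor state or gate $s$ has mass at most $(1+H\zeta)w(s)$. Hence $\hat d_\pi\le w$ for every policy. If $\pi$ stops with probability at most $\delta/H$ in every corridor state, then also
$$\hat d_\pi\ge\frac{\gamma^H(1-\delta)}{1+\delta}\,w\ge\frac w{1+4\delta}.\tag{15}$$

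The upper bound gives $\|\rho_{k+1}-\rho_k\|_1\le\|w\|_1/W$. So the drift condition of Lemma 4 holds with $W_0=4K\|w\|_1/\theta$.

The policy $\pi_0$ stops with probability at most $3b$, so it satisfies (15). Suppose that $\pi_0,\dots,\pi_{k-1}$ satisfy (15). Then $\rho_0,\dots,\rho_k$ are admissible, and Lemma 4 shows that $\pi_k$ satisfies (15) too. Thus Lemma 4 applies at every iteration, and the run $\delta$-fails.

Both $\rho_k$ and $\hat d_{\pi_k}$ lie between $w/(1+4\delta)$ and $w$. This gives (5) with $4\delta$ in place of $\delta$, so it suffices to run the construction with $\delta/4$.

Finally, an optimal policy never stops. Its rescaled occupancy is admissible, and Lemma 4 applies with these fixed weights. ∎

**Oscillation.** Suppose that $\sum_k\alpha_k=\infty$. Since $x^k_a\ge\kappa$ for all $k$, each clock action is selected infinitely often. By (14), the probability of the bad action at each gate is infinitely often at least $1-\delta$, and infinitely often at most $\delta$.

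**Uniform initialization.** The probabilities of $\pi_0$ are rational, because $b$ is rational and $K$ is an integer. Let $n$ be a common denominator. Replace each action $a$ in state $s$ by $n\pi_0(a|s)$ consecutive copies, with the same reward, transitions and features. Every state now has $n$ actions.

After summing over copies, softmax policies have the form $\pi\propto\pi_0e^f$, which again describes $\Pi$. Equation (2) involves only these sums. So the run started from the uniform policy reproduces the run above.

## Appendix B: The convergence results

### B.1 Proof of Theorem 3

**(a)** Let $E_k=\|q_k-q_*\|_\infty$ and $D_k=\|\langle\mathcal Gq_{k-1}-\pi_k,q_{k-1}\rangle\|_\infty$. Then $E_k\le\gamma(E_{k-1}+D_k)$. Taking $f=q_k$ in (2) gives
$$\rho_{k+1}\langle\mathcal Gq_k-\pi_{k+1},q_k\rangle=(1-\alpha_{k+1})\,\rho_{k+1}\langle\mathcal Gq_k-\pi_k,q_k\rangle.$$
Both integrands are nonnegative, so
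$$D_{k+1}\le\frac{1-\gamma}8\big(D_k+2\|q_k-q_{k-1}\|_\infty\big)\le\frac{1-\gamma}2(E_{k-1}+D_k).$$
Hence $E_k+D_{k+1}\le\frac{1+\gamma}2(E_{k-1}+D_k)$. We conclude with
$$(1-\gamma)\|v_*-v_{\pi_k}\|_\infty\le\|v_*-\langle\pi_k,q_*\rangle\|_\infty\le D_k+2E_{k-1}.$$

**(b)** Below, $C$ and $c$ denote positive constants depending only on the MDP, $\mathcal F$ and $\mu$. We first show that a small rate makes the actor move little, even near the boundary of the simplex.

Elements of $\mathcal F^+$ have finitely many sign patterns in $\{-,0,+\}^{\mathcal S\times\mathcal A}$. For each pattern, fix a representative in $\mathcal F^+$ whose nonzero entries have magnitude at least $1$. Let $\chi$ bound their sup norms.

The difference $\pi_{k+1}-\pi_k$ has the sign pattern of $\log\pi_{k+1}-\log\pi_k\in\mathcal F^+$. With $f$ the representative of this pattern, (2) yields
$$\sum_{s,a}d_{\pi_k}(s)\,|\pi_{k+1}(a|s)-\pi_k(a|s)|\le d_{\pi_k}\langle\pi_{k+1}-\pi_k,f\rangle\le2\chi\alpha_{k+1}.$$
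Since $d_{\pi_k}\ge(1-\gamma)\mu$, we get $\|\pi_{k+1}-\pi_k\|_\infty\le C\alpha_{k+1}$.

The maps $\pi\mapsto q_\pi$ and $\pi\mapsto d_\pi$ are Lipschitz. So the critic's lag $B_k=\|q_k-q_{\pi_k}\|_\infty$ satisfies $B_k\le\gamma(B_{k-1}+C\alpha_k)$, and $\limsup B_k\le C\limsup\alpha_k$.

Let $L_k=\mu(v_*-v_{\pi_k})$. We use the performance difference identity $(1-\gamma)\mu(v_{\pi'}-v_\pi)=d_{\pi'}\langle\pi'-\pi,q_\pi\rangle$ (Kakade and Langford 2002), and then (2) with $f=q_{\pi_k}$:
$$\begin{aligned}(1-\gamma)(L_k-L_{k+1})&\ge d_{\pi_k}\langle\pi_{k+1}-\pi_k,q_{\pi_k}\rangle-C\alpha_{k+1}^2\\&=\alpha_{k+1}\,d_{\pi_k}\langle\mathcal Gq_k-\pi_k,q_{\pi_k}\rangle-C\alpha_{k+1}^2\\&\ge\alpha_{k+1}\big(d_{\pi_k}(T_*v_{\pi_k}-v_{\pi_k})-2B_k\big)-C\alpha_{k+1}^2.\end{aligned}$$
The residual $T_*v_{\pi_k}-v_{\pi_k}$ is nonnegative, with sup norm at least $(1-\gamma)L_k$. Using $d_{\pi_k}\ge(1-\gamma)\mu$ again, we obtain, for some $c\in(0,1)$,
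$$L_{k+1}\le(1-c\alpha_{k+1})L_k+C\alpha_{k+1}(\alpha_{k+1}+B_k).$$
As $\sum_k\alpha_k=\infty$, this gives $\limsup L_k\le C\limsup\alpha_k$. The loss of $\pi_k$ is at most $L_k/\min_s\mu(s)$. ∎

### B.2 Proof of Theorem 4

Apply Lemma 1 with $c=0$, treating the transitions $(s,a,s')$ of positive probability as states. The features are the entries of $\phi(s,a)\phi(s',a')^\top$, so
$$\mathbb E\Big[\phi(s,a)\sum_{a'}\big(\pi_{k+1}(a'|s,a,s')-\bar\pi_{k+1}(a'|s')\big)\phi(s',a')^\top\Big]=0.$$
Since $q_k\in\mathcal F$, replacing $\pi_{k+1}$ by $\bar\pi_{k+1}$ leaves the critic's normal equations unchanged. After this replacement, the conditional mean of the target is $T_{\bar\pi_{k+1}}q_k\in\mathcal F$. Hence $q_{k+1}=T_{\bar\pi_{k+1}}q_k$.

This is the error-free scheme of Vieillard, Pietquin, and Geist. For completeness, we give a short version of their convergence argument. Let $u_k=\langle\bar\pi_{k+1},q_k\rangle$, so that $q_{k+1}=r+\gamma Pu_k$. As $u_k\ge\langle\bar\pi_k,q_k\rangle$,
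$$q_{k+1}-q_k\ge\gamma P\langle\bar\pi_k,q_k-q_{k-1}\rangle.$$
Thus $q_{k+1}\ge q_k-C\gamma^k$, with $C=\|q_1-q_0\|_\infty$. It follows that
$$u_{k+1}\ge(1-\alpha_{k+2})u_k+\alpha_{k+2}T_*u_k-C\gamma^k.$$
So $U_k=\|(v_*-u_k)^+\|_\infty$ satisfies $U_{k+1}\le(1-(1-\gamma)\alpha_{k+2})U_k+C\gamma^k$, and tends to zero. This gives $\liminf q_k\ge q_*$.

Conversely, $q_{k+1}\le T_*q_k$ gives $\limsup q_k\le q_*$. Therefore $q_k\to q_*$, and since the MDP is finite, $\mathcal Gq_k$ is eventually optimal. ∎
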